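# On the Number of Relaxations for Generic Semidefinite Affine Rank Feasibility: One, Two, or Unbounded

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many semidefinite programs with fixed linear objectives are needed to recover every real $n\times n$ positive semidefinite matrix of rank $k$ from $m$ given linear measurements. Let $d=\frac{n(n+1)}{2}-m$. We assume $n>2k$ and $1\le d\le\binom{n-2k+1}{2}$, so that a generic system of measurements needs only finitely many programs. We determine the least number that suffices on an open dense set of systems. It is one if $(d+1)k<n$ and two if $dk<n\le(d+1)k$. If $dk\ge n$, no such number exists: for every $L$, a nonempty open set of systems needs more than $L$ programs. If the objectives must be orthogonal projections of rank $n-k$, as in the work of Molybog and Lavaei, the same happens for every $d\ge3$. Finally, for generic rational systems with $2dk<n$, we compute a single objective that recovers all these matrices in deterministic polynomial time.

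## Introduction

Given symmetric matrices $\mathbf M_1,\dots,\mathbf M_m$ and a vector $\mathbf y\in\mathbb R^m$, the *Semidefinite Affine Rank Feasibility (SARF)* problem is

$$
\begin{aligned}
&\text{find} && \mathbf X\in\mathbb S_n\\
&\text{subject to} && \langle\mathbf M_r,\mathbf X\rangle=y_r,\quad r=1,\dots,m,\\
&&& \mathbf X\succeq0,\quad \operatorname{rank}\mathbf X=k.
\end{aligned}\tag{1}
$$

In power system state estimation and quantum tomography, the matrices $\mathbf M_r$ describe a fixed apparatus and only $\mathbf y$ varies. It is then natural to prepare a list of semidefinite programs (SDPs) in advance, so that each instance is solved by some member of the list.

Ashraphijuo, Madani, and Lavaei (2016) showed that a finite list exists for generic matrices $\mathbf M_r$ when $m>k(2n-k)$. Molybog and Lavaei (2019) bounded its length by $\min\{C_1^{k(n-k)},C_2^{d+1}\}$, where $d=\frac{n(n+1)}2-m$ is the number of missing measurements. Both constants depend on the matrices $\mathbf M_r$, and $C_2$ also depends on $\|\mathbf y\|_2$ and on the condition number of the solution. With $C_2$ held fixed, the bound is polynomial for $d=\mathcal O(\log n)$. They asked for upper and lower bounds on the phase transition from easy to hard problems, and for a better way to use the structure of the measurements.

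Other guarantees for (1) are of a different kind. For Gaussian measurements, trace minimization succeeds with high probability once $m$ exceeds a constant multiple of $nk$ (Oymak and Hassibi, 2010; Candès and Plan, 2011). Such a result permits open sets of failures, whereas a statement about generic measurements does not. The algebraic method of Johnston, Lovitz, and Vijayaraghavan (2023) finds a generic rank-$k$ matrix planted in a generic subspace of dimension up to $c_kn^2$, where $c_k>0$ depends only on $k$. It does not use SDP relaxations, and its running time is $n^{\mathcal O(k)}$.

Our upper bounds draw on discrete geometry. The existence of one universal objective is a matrix counterpart of the centerpoint theorem (Rado, 1946). The step to two objectives is a dual form of a theorem of Horn (1949), which we prove by a nearest-point argument in the style of Bárány (1982). The closest matrix result known to us is Proposition 2.4 of Li and Poon (2008): any $d-1$ Hermitian matrices of order $n\ge kd^2$ have scalar compressions to a common subspace of dimension $k+1$. The property we need is different, and it is available when $n$ is linear in $kd$.

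This paper locates exactly the transition in the number of relaxations for generic measurements. One SDP suffices up to $d=\lceil n/k\rceil-2$. Two are needed after one more measurement is removed. After a second is removed, no function of $(n,k,m)$ bounds the number.

### Notation

$\mathbb S_n$ is the space of real symmetric $n\times n$ matrices with the Frobenius inner product. Its positive semidefinite members of rank $k$ form the set $\mathbb S^+_{n;k}$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\sigma_i(\cdot)$ is the $i$-th largest singular value. A matrix is positive (semi)definite *on a subspace* if the restriction of its quadratic form is. For a subspace $\mathcal E\subseteq\mathbb S_n$, the *support* $\operatorname{supp}\mathcal E\subseteq\mathbb R^n$ is the sum of the ranges of its members.

## Problem Formulation

A **class** is a linearly independent tuple $(\mathbf M_1,\dots,\mathbf M_m)$. For $\mathbf N\in\mathbb S_n$, consider the relaxation

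$$
\begin{aligned}
&\text{minimize} && \langle\mathbf N,\mathbf X\rangle\\
&\text{subject to} && \langle\mathbf M_r,\mathbf X\rangle=y_r,\quad r=1,\dots,m,\\
&&& \mathbf X\succeq0 .
\end{aligned}\tag{2}
$$

Following Molybog and Lavaei (2019), we call $\mathbf X^*\in\mathbb S^+_{n;k}$ **recoverable** with $\mathbf N$ if it is the unique minimizer of (2) when $y_r=\langle\mathbf M_r,\mathbf X^*\rangle$. These matrices form the **recovery region** of $\mathbf N$. The region depends on the class only through its $d$-dimensional **kernel**

$$\mathcal K=\{\mathbf K\in\mathbb S_n:\langle\mathbf M_r,\mathbf K\rangle=0\text{ for all }r\}.$$

Let $\Lambda(\mathcal K)$ be the least number of symmetric matrices whose recovery regions cover $\mathbb S^+_{n;k}$. Thus the objectives may depend on the class in any way, but not on $\mathbf y$. Molybog and Lavaei use only orthogonal projections of rank $n-k$ as objectives. We write $\Lambda_{\rm proj}(\mathcal K)\ge\Lambda(\mathcal K)$ for the least number under that restriction.

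Throughout the paper, $k\ge 1$ and

$$n>2k,\qquad 1\le d\le\binom{n-2k+1}{2}.\tag{3}$$

This includes every case with $k(2n-k)<m<\frac{n(n+1)}2$.

## Main Results

**Definition 1.** *A property is generic if it holds on an open dense set of classes. Let $\Lambda^*(n,k,d)$ be the least integer $L$ for which the property $\Lambda(\mathcal K)\le L$ is generic, and set $\Lambda^*(n,k,d)=\infty$ if there is none. Define $\Lambda^*_{\rm proj}(n,k,d)$ in the same way.*

This is the notion of genericity used by Molybog and Lavaei. The maps sending a class to its kernel, and a basis to its span, are continuous, open and surjective. We may therefore describe open sets and generic properties in terms of classes, kernels, or bases of kernels.

**Theorem 1.** *Under (3),*

$$
\Lambda^*(n,k,d)=\begin{cases}1&\text{if }(d+1)k<n,\\ 2&\text{if }dk<n\le(d+1)k,\\ \infty&\text{if }n\le dk.\end{cases}
$$

*Proof.* We use results from the section "Proofs". The upper bounds follow from Theorem 4 and Lemma 3, with $q=d$ in the first case and $q=d-1$ in the second. In the second case $d\ge2$, because $n>2k$. The lower bounds are Lemma 4 and Theorem 5. $\square$

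For $k=1$, the three regimes are $d\le n-2$, $d=n-1$ and $d\ge n$. In the third regime a generic class still has a finite list, but no bound on its length holds on an open dense set. The lower bound persists when only a dense set of matrices has to be recovered, and it holds for classes whose feasible sets are all bounded. It limits the method of fixed objectives and is not a hardness result for (1).

The first two regimes depend on the freedom to choose the objective.

**Theorem 2.** *Under (3), $\Lambda^*_{\rm proj}(n,k,d)=\infty$ whenever $d\ge3$.*

Hence, for projection objectives, the dependence of $C_1$ and $C_2$ on the class cannot be removed even when only three measurements are missing.

A universal objective can also be found efficiently in about half of the range where it exists.

**Theorem 3.** *There is a deterministic algorithm with the following property. Whenever $2dk<n$, there is an open dense set of classes such that, for every rational class in this set:*

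1. *The algorithm finds a rational $\mathbf N\succ0$ whose recovery region is $\mathbb S^+_{n;k}$, in time polynomial in the bit length of the class.*
2. *Given also $\varepsilon\in(0,1)$ and a rational $\mathbf y$ for which (1) has a solution, it finds a matrix within Frobenius distance $\varepsilon$ of that solution, in time polynomial in the input length and $\log(1/\varepsilon)$.*

The polynomials do not depend on $k$ or on any condition number. This replaces the range $d=\mathcal O(\log n)$ in Corollary 1 of Molybog and Lavaei (2019) by $d<n/(2k)$, which is larger when $k=o(n/\log n)$. For fixed $k$ and generic solutions, the algebraic method cited above handles larger $d$. Theorem 3 covers every solution and remains polynomial when $k$ grows with $n$.

## Proofs

For a $k$-dimensional subspace $U\subset\mathbb R^n$, let $\mathcal C_U$ be the convex cone of matrices in $\mathcal K$ that are positive semidefinite on $U^\perp$. The first lemma is a standard null space condition (Recht, Xu, and Hassibi, 2008; Oymak and Hassibi, 2010).

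**Lemma 1.** *Let $\mathbf X\in\mathbb S^+_{n;k}$ have range $U$.*

*(a) If $\langle\mathbf N,\mathbf K\rangle>0$ for all nonzero $\mathbf K\in\mathcal C_U$, then $\mathbf X$ is recoverable with $\mathbf N$.*

*(b) If $\mathbf X$ is recoverable with $\mathbf N$ and $\mathbf K\in\mathcal K$ is positive definite on $U^\perp$, then $\langle\mathbf N,\mathbf K\rangle>0$.*

*Proof.* Every feasible $\mathbf X'$ satisfies $\mathbf X'-\mathbf X\in\mathcal C_U$, which gives (a). For (b), write $\mathbf X+\tau\mathbf K$ in blocks with respect to $U\oplus U^\perp$. For small $\tau>0$, the first diagonal block is positive definite, and so is its Schur complement $\tau\mathbf K_{22}+\mathcal O(\tau^2)$. Thus $\mathbf X+\tau\mathbf K$ is a feasible point different from $\mathbf X$, and its objective value must be larger. $\square$

### One or two relaxations

For $1\le q\le d$, we say that $\mathcal K$ satisfies $(\mathrm H_q)$ if

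$$\dim\operatorname{supp}\mathcal E>(\dim\mathcal E+1)k\quad\text{for every subspace }\mathcal E\subseteq\mathcal K\text{ with }1\le\dim\mathcal E\le q.$$

This condition involves only ranks. Let $\mathcal D$ be the compact set of matrices in $\mathcal K$ that have Frobenius norm one and at most $k$ negative eigenvalues. Every nonzero member of every cone $\mathcal C_U$ is a positive multiple of a point of $\mathcal D$.

**Lemma 2.** *Under $(\mathrm H_q)$, the zero matrix is not a convex combination of at most $q+1$ points of $\mathcal D$.*

*Proof.* Suppose it is, and take a convex combination $\sum_{j=1}^p\mu_j\mathbf K_j=\mathbf 0$ with $p$ minimal, so that $2\le p\le q+1$. By minimality, all $\mu_j$ are positive and the $\mathbf K_j$ are affinely independent. Their affine hull contains $\mathbf 0$, so their linear span $\mathcal E$ has dimension $p-1$.

Write $\mu_j\mathbf K_j=\mathbf P_j-\mathbf Q_j$ with $\mathbf P_j,\mathbf Q_j\succeq0$ and $\operatorname{rank}\mathbf Q_j\le k$. The matrix $\sum_j\mathbf P_j=\sum_j\mathbf Q_j$ has rank at most $pk$. Its range contains the ranges of all $\mathbf P_j$ and $\mathbf Q_j$, since these are positive semidefinite. Hence $\dim\operatorname{supp}\mathcal E\le pk$, contrary to $(\mathrm H_q)$. $\square$

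**Lemma 3.** *Condition $(\mathrm H_1)$ is generic. If $dk<n$, then $(\mathrm H_q)$ is generic for every $q\le d$ with $(q+1)k<n$.*

*Proof.* Put $\nu=\frac{n(n+1)}2$. Fix a dimension $\ell\le q$ and put $\rho=(\ell+1)k<n$. Consider the triples $(V,\mathcal E,\mathcal K)$ of subspaces of dimensions $\rho,\ell,d$ with $\operatorname{supp}\mathcal E\subseteq V\subset\mathbb R^n$ and $\mathcal E\subseteq\mathcal K$. They form a compact manifold of dimension

$$\rho(n-\rho)+\ell\Big(\frac{\rho(\rho+1)}2-\ell\Big)+(d-\ell)(\nu-d).$$

Its image under $(V,\mathcal E,\mathcal K)\mapsto\mathcal K$ is the set of kernels that violate the condition in dimension $\ell$. The Grassmannian of kernels has dimension $d(\nu-d)$, which exceeds the displayed number by

$$\Delta=(n-\rho)\Big(\frac{\ell(n+\rho+1)}2-\rho\Big)-\ell(d-\ell).$$

If $\Delta>0$, the image is compact and has measure zero, so its complement is open and dense.

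For $\ell=1$, we have $\Delta=\binom{n-2k+1}2-d+1>0$ by (3). Now let $\ell\ge2$ and $dk<n$. Since $n\ge\rho+1$, the factor in large parentheses is at least $\ell(\rho+1)-\rho>\ell$. This settles $\ell=d$. For $\ell<d$, we also have $n-\rho\ge(d-\ell-1)k+1\ge d-\ell$, and again $\Delta>0$. $\square$

Condition $(\mathrm H_1)$ says that $\mathcal K$ contains no nonzero matrix of rank at most $2k$. It implies that solutions of (1) are unique. It also gives the finiteness result of Ashraphijuo, Madani, and Lavaei (2016) throughout the range (3). Indeed, a matrix whose quadratic form vanishes on $U^\perp$ has rank at most $2k$, so the projection onto $U^\perp$ satisfies the hypothesis of Lemma 1(a). By compactness it does so for all subspaces near $U$, and finitely many such neighborhoods cover the Grassmannian.

**Theorem 4.** *If $\mathcal K$ satisfies $(\mathrm H_d)$, then $\Lambda(\mathcal K)=1$. If $d\ge2$ and $\mathcal K$ satisfies $(\mathrm H_{d-1})$, then there is a matrix $\mathbf N$ such that the recovery regions of $\mathbf N$ and $-\mathbf N$ cover $\mathbb S^+_{n;k}$.*

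*Proof.* If $\mathcal D$ is empty, every objective works by Lemma 1(a). Assume that it is nonempty.

Under $(\mathrm H_d)$, Lemma 2 and Carathéodory's theorem give $\mathbf 0\notin\operatorname{conv}\mathcal D$. The point $\mathbf N$ of least norm in $\operatorname{conv}\mathcal D$ has positive inner product with every point of $\mathcal D$, so Lemma 1(a) applies to every $U$.

Now assume $d\ge2$ and $(\mathrm H_{d-1})$. Let $\Sigma$ be the set of convex combinations of at most $d$ points of $\mathcal D$. It is compact, and it omits $\mathbf 0$ by Lemma 2. Let $\mathbf N$ be a point of least norm in $\Sigma$, say $\mathbf N\in\operatorname{conv}\{\mathbf K_1,\dots,\mathbf K_d\}$ with $\mathbf K_i\in\mathcal D$. Minimality gives $\langle\mathbf N,\mathbf K_i\rangle\ge\|\mathbf N\|_F^2>0$. We claim that

$$\langle\mathbf N,\mathbf K\rangle\ne0\quad\text{for all }\mathbf K\in\mathcal D.\tag{4}$$

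Suppose that $\mathbf K\in\mathcal D$ is orthogonal to $\mathbf N$. Let $\mathbf N'$ be the point of least norm in the polytope $\operatorname{conv}\{\mathbf K_1,\dots,\mathbf K_d,\mathbf K\}$. The segment from $\mathbf N$ to $\mathbf K$ contains points shorter than $\mathbf N$, so $\mathbf N'\notin\Sigma$.

If $\mathbf N'\ne\mathbf 0$, it lies in the face cut out by the supporting hyperplane $\langle\mathbf N',\cdot\rangle=\|\mathbf N'\|_F^2$. This hyperplane of $\mathcal K$ has dimension $d-1$, so Carathéodory's theorem gives $\mathbf N'\in\Sigma$, which is false. Hence $\mathbf N'=\mathbf 0$, and there is a convex combination $\mu\mathbf K+\sum_i\mu_i\mathbf K_i=\mathbf 0$. Taking the inner product with $\mathbf N$ shows that all $\mu_i$ vanish. Then $\mathbf K=\mathbf 0$, a contradiction. This proves (4).

Fix $U$, and suppose that $\langle\mathbf N,\cdot\rangle$ takes opposite signs at two points of $\mathcal C_U$. A positive combination of them is orthogonal to $\mathbf N$ and lies in $\mathcal C_U$, so it is zero by (4). Then $\mathbf 0$ is a convex combination of two points of $\mathcal D$, contrary to Lemma 2. Therefore $\mathbf N$ or $-\mathbf N$ satisfies the hypothesis of Lemma 1(a) for $U$. $\square$

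### Lower bounds

Put $s=\lceil n/k\rceil\ge3$. The second case of Theorem 1 is $d=s-1$, and the third is $d\ge s$.

**Lemma 4.** *If $d=s-1$, then $\Lambda(\mathcal K)\ge2$ on a nonempty open set of kernels.*

*Proof.* Partition the coordinates into $s$ nonempty sets of size at most $k$, with coordinate projections $\boldsymbol\Pi_1,\dots,\boldsymbol\Pi_s$. The matrices $\mathbf K_j=\mathbf I-s\boldsymbol\Pi_j$ sum to zero, and the first $s-1$ are linearly independent. Choose a $k$-dimensional subspace $U_j$ containing the range of $\boldsymbol\Pi_j$. Then $\mathbf K_j$ is positive definite on $U_j^\perp$.

These properties persist if we perturb $\mathbf K_1,\dots,\mathbf K_{s-1}$ slightly and define $\mathbf K_s$ as minus their sum. Let $\mathcal K$ be their span. By Lemma 1(b), a universal objective would have positive inner product with every $\mathbf K_j$. This is impossible because their sum is zero. $\square$

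The main construction starts from symmetric Toeplitz matrices. It uses the classical factorization $x(t)x(1/t)$ of an autocorrelation, familiar from one-dimensional Fourier phase retrieval.

Index the standard basis as $\mathbf e_0,\dots,\mathbf e_{n-1}$. Define the shift $\mathbf S$ by $\mathbf S\mathbf e_a=\mathbf e_{a+k}$ if $a+k<n$, and $\mathbf S\mathbf e_a=\mathbf 0$ otherwise. Let $\mathbf P$ be the projection onto the first $k$ coordinates. Set

$$\mathbf E_0=\mathbf I-\frac nk\mathbf P,\qquad \mathbf E_j=\mathbf S^j+(\mathbf S^j)^T\quad(1\le j\le s-1).$$

These $s$ matrices are nonzero, mutually orthogonal and traceless.

**Theorem 5.** *Let $L\ge1$ be an integer. Suppose that $\mathcal K$ contains matrices $\tilde{\mathbf E}_0,\dots,\tilde{\mathbf E}_{s-1}$ with*

$$\|\tilde{\mathbf E}_j-\mathbf E_j\|_2\le(64nL)^{-s^2}.\tag{5}$$

*Then there are $L(s-1)+1$ relatively open subsets of $\mathbb S^+_{n;k}$, each containing an orthogonal projection, such that every recovery region meets at most $s-1$ of them. In particular, $\Lambda(\mathcal K)>L$.*

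*For every $d\ge s$ allowed by (3), there is a nonempty open set of kernels that satisfy this hypothesis and for which all feasible sets of (2) are bounded.*

*Proof.* Put $\eta=(17L)^{-(s-1)}$ and $R=\sqrt{4n/\eta}$, and let $\varepsilon$ be the right side of (5). Since $(4R)^2\le(64nL)^s$ and $s+2\le2s$, we have $\varepsilon\le(4R)^{-s-2}$. Consequently,

$$\varepsilon(4R)^s\le n/R^2=\eta/4.\tag{6}$$

*Step 1: a curve of subspaces.* For $z\in[R,2R]$, define $t\in(0,1)$ by $z=(t+t^{-1})/2$. Then $t\le1/z\le1/R$. The Chebyshev polynomials satisfy $T_j(z)=(t^j+t^{-j})/2$, so $0<T_j(z)\le(2z)^j\le(4R)^j$.

Let $U_z$ be the span of the $k$ vectors

$$\sum_{i\ge0:\ b+ik<n}t^i\,\mathbf e_{b+ik},\qquad b=0,\dots,k-1,$$

which have disjoint supports. For every $\mathbf x\in\mathbb R^n$, expanding the products gives

$$\mathbf x^T\Big(\mathbf I+\sum_{j=1}^{s-1}T_j(z)\mathbf E_j\Big)\mathbf x=\sum_{b=0}^{k-1}\Big(\sum_it^ix_{b+ik}\Big)\Big(\sum_it^{-i}x_{b+ik}\Big).\tag{7}$$

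Let $\mathbf x\in U_z^\perp$ be a unit vector. The right side of (7) then vanishes. Moreover, $x_b=-\sum_{i\ge1}t^ix_{b+ik}$ for $b<k$. The Cauchy–Schwarz inequality, summed over $b$, gives

$$\mathbf x^T\mathbf P\mathbf x\le\frac{t^2}{1-t^2}\,(1-\mathbf x^T\mathbf P\mathbf x),\qquad\text{and hence}\qquad \mathbf x^T\mathbf P\mathbf x\le t^2\le R^{-2}.\tag{8}$$

*Step 2: two feasible directions.* Define $\mathbf K(z)=\sum_{j=0}^{s-1}T_j(z)\tilde{\mathbf E}_j\in\mathcal K$. By (5)–(8), every unit vector $\mathbf x\in U_z^\perp$ satisfies

$$|\mathbf x^T\mathbf K(z)\mathbf x|\le\frac n{R^2}+\varepsilon(4R)^s\le\frac\eta2,\qquad \mathbf x^T\tilde{\mathbf E}_0\mathbf x\ge1-\frac n{R^2}-\varepsilon>\frac12 .$$

Thus both matrices $\eta\tilde{\mathbf E}_0\pm\mathbf K(z)$ are positive definite on $U_z^\perp$. Let $\mathcal O_z$ be the set of $\mathbf X\in\mathbb S^+_{n;k}$ on whose null space both are positive definite. It is relatively open and contains the projection onto $U_z$.

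For an objective $\mathbf N$, put $c_j=\langle\mathbf N,\tilde{\mathbf E}_j\rangle$ and $p=\sum_{j=0}^{s-1}c_jT_j$. If the recovery region of $\mathbf N$ meets $\mathcal O_z$, then Lemma 1(b), applied to both matrices, gives

$$|p(z)|<\eta c_0.\tag{9}$$

*Step 3: interpolation.* Take the grid of $L(s-1)+1$ points in $[R,2R]$ with spacing $h=R/(L(s-1))$. Suppose that (9) holds at $s$ grid points $z_0<\dots<z_{s-1}$. Then $c_0>0$. We have $|z_i-z_j|\ge|i-j|h$, and $|\xi-z_j|\le3R$ for $\xi\in[-1,1]$. Since $\deg p\le s-1$, Lagrange interpolation gives, for all such $\xi$,

$$
\begin{aligned}
|p(\xi)|&\le\eta c_0\sum_{i=0}^{s-1}\frac{(3R/h)^{s-1}}{i!\,(s-1-i)!}
=\eta c_0\,\frac{(6L(s-1))^{s-1}}{(s-1)!}\\
&\le\eta c_0(6eL)^{s-1}<c_0 .
\end{aligned}
$$

This contradicts the identity $c_0=\frac1\pi\int_0^\pi p(\cos\theta)\,d\theta$. Hence each recovery region meets $\mathcal O_z$ for at most $s-1$ grid points $z$. Any $L$ recovery regions therefore miss one of these open sets entirely.

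*Step 4: an open set of kernels.* Since $s\le d<\frac{n(n+1)}2$, we can extend $\mathbf E_0,\dots,\mathbf E_{s-1}$ to $d$ linearly independent traceless matrices. Every sufficiently close basis spans a kernel that satisfies the hypothesis. The unperturbed span contains no nonzero positive semidefinite matrix, and by compactness neither does any nearby span. The feasible sets of (2) then have no recession direction, so they are bounded. $\square$

The same bound applies to random objectives, such as those in the heuristic of Molybog and Lavaei.

**Corollary 1.** *Let $\mathcal K$ satisfy the hypothesis of Theorem 5. For every probability distribution of $\mathbf N$, which may depend on $\mathcal K$, some orthogonal projection of rank $k$ is recoverable with probability less than $1/L$.*

*Proof.* Choose a projection in each of the $L(s-1)+1$ open sets. Their recovery probabilities sum to at most $s-1$. $\square$

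*Proof of Theorem 2.* Fix $L\ge1$ and pairwise nonparallel unit vectors $\mathbf u_0,\dots,\mathbf u_L\in\mathbb R^2$. Choose $c\in(0,1]$ such that $\mathbf u_i\mathbf u_i^T+\mathbf u_j\mathbf u_j^T\succeq c\mathbf I_2$ for all $i\ne j$. Put $\delta=c/(8n)$, and define an injective linear map $\Psi:\mathbb S_2\to\mathbb S_n$ by

$$\Psi(\mathbf B)=\begin{bmatrix}\mathbf B\otimes\mathbf I_k&\mathbf 0\\ \mathbf 0&-\delta\operatorname{tr}(\mathbf B)\,\mathbf I_{n-2k}\end{bmatrix}.$$

Let $\mathbf K_j=\Psi(\frac c4\mathbf I_2-\mathbf u_j\mathbf u_j^T)$ and $U_j=(\mathbf u_j\otimes\mathbb R^k)\oplus\{\mathbf 0\}$. Then $\mathbf K_j$ is positive definite on $U_j^\perp$, and for $i\ne j$,

$$\mathbf K_i+\mathbf K_j\preceq\begin{bmatrix}-\frac c2\mathbf I_{2k}&\mathbf 0\\ \mathbf 0&2\delta\,\mathbf I_{n-2k}\end{bmatrix}.$$

Let $\mathbf N$ be an orthogonal projection of rank $n-k$. Its diagonal entries lie in $[0,1]$ and sum to $n-k$, so the first $2k$ of them sum to at least $k$. Hence

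$$\langle\mathbf N,\mathbf K_i+\mathbf K_j\rangle\le-\frac{ck}2+2\delta n\le-\frac c4 .$$

After a sufficiently small perturbation of $\Psi$, each $\mathbf K_j$ is still positive definite on $U_j^\perp$, and these inner products are still negative for all such $\mathbf N$. Suppose that $\mathcal K$ contains the image of the perturbed map. By Lemma 1(b), no such $\mathbf N$ recovers the projections onto two different subspaces $U_i$ and $U_j$. Thus $\Lambda_{\rm proj}(\mathcal K)>L$. Since $\dim\mathbb S_2=3\le d$, these kernels include a nonempty open set. $\square$

## Computing the Objective

In this section, $2dk<n$. We seek a change of basis after which no kernel matrix has a large share of its nuclear norm in one eigenvalue. The idea goes back to the change of density of Lewis (1978) and its matrix version (Tomczak-Jaegermann, 1980). A related scaling of point sets was used by Cherapanamjeri (2024) to compute approximate centerpoints. Our analysis adapts the tensor scaling method of Bürgisser et al. (2018) so that symmetry is preserved.

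Put

$$\gamma=\frac1{2n-1},\qquad \lambda=\frac{(1+\gamma)d}{n}=\frac{2d}{2n-1}.$$

Since $2dk\le n-1$, we have $1-2k\lambda\ge\gamma$. Fix a basis $\mathbf K_1,\dots,\mathbf K_d$ of $\mathcal K$. For $\mathbf Z\succ0$, define

$$\boldsymbol\Gamma(\mathbf Z)=[\operatorname{tr}(\mathbf K_i\mathbf Z\mathbf K_j\mathbf Z)]_{i,j=1}^d,\qquad \mathbf B(\mathbf Z)=\sum_{i,j}[\boldsymbol\Gamma(\mathbf Z)^{-1}]_{ij}\,\mathbf K_i\mathbf Z\mathbf K_j,$$

$$f(\mathbf Z)=\log\det\boldsymbol\Gamma(\mathbf Z)-\frac{2d}n\log\det\mathbf Z .$$

The matrix $\boldsymbol\Gamma(\mathbf Z)$ is the Gram matrix of the $\mathbf Z^{1/2}\mathbf K_i\mathbf Z^{1/2}$. It follows that every orthonormal basis $\mathbf A_1,\dots,\mathbf A_d$ of $\mathbf Z^{1/2}\mathcal K\mathbf Z^{1/2}$ satisfies

$$\sum_i\mathbf A_i^2=\mathbf Z^{1/2}\mathbf B(\mathbf Z)\mathbf Z^{1/2}.\tag{10}$$

**Lemma 5.** *Suppose that $\mathbf B(\mathbf Z)\preceq\lambda\mathbf Z^{-1}$, and put $\varphi(\mathbf X)=\|\mathbf Z^{1/2}\mathbf X\mathbf Z^{1/2}\|_*$. Then*

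$$\varphi(\mathbf X+\mathbf K)\ge\varphi(\mathbf X)+\gamma\varphi(\mathbf K)\tag{11}$$

*for all $\mathbf X\in\mathbb S^+_{n;k}$ and $\mathbf K\in\mathcal K$. In particular, the recovery region of $\mathbf Z$ is $\mathbb S^+_{n;k}$.*

*Proof.* Assume $\mathbf K\ne\mathbf 0$, and put $\mathbf A=\mathbf Z^{1/2}\mathbf K\mathbf Z^{1/2}$ and $\mathbf Y=\mathbf Z^{1/2}\mathbf X\mathbf Z^{1/2}$. Apply (10) to an orthonormal basis that contains $\mathbf A/\|\mathbf A\|_F$. This gives

$$\|\mathbf A\|_2^2\le\lambda\|\mathbf A\|_F^2\le\lambda\|\mathbf A\|_2\|\mathbf A\|_*,$$

so $\|\mathbf A\|_2\le\lambda\|\mathbf A\|_*$. The inequality of Mirsky (1960) states that $\|\mathbf Y+\mathbf A\|_*\ge\sum_i|\sigma_i(\mathbf Y)-\sigma_i(\mathbf A)|$. Since $\mathbf Y$ has rank $k$,

$$\|\mathbf Y+\mathbf A\|_*\ge\|\mathbf Y\|_*+\|\mathbf A\|_*-2k\|\mathbf A\|_2\ge\|\mathbf Y\|_*+\gamma\|\mathbf A\|_* .$$

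This is (11). The last assertion follows because $\varphi=\langle\mathbf Z,\cdot\rangle$ on positive semidefinite matrices. $\square$

**Lemma 6.** *There is an open dense set of kernels such that, for every integer basis of a kernel in this set, $f(\mathbf Z)\ge-2d\log(dn)$ for all $\mathbf Z\succ0$.*

*Proof.* Regard a basis as a tensor $\mathsf T\in\mathbb C^d\otimes\mathbb C^n\otimes\mathbb C^n$. Let $G=\mathrm{SL}_d(\mathbb C)\times\mathrm{SL}_n(\mathbb C)\times\mathrm{SL}_n(\mathbb C)$ and $\operatorname{cap}(\mathsf T)=\inf_{g\in G}\|g\cdot\mathsf T\|^2$. We use three facts from invariant theory; see Sections 2 and 3 of Bürgisser et al. (2018).

1. (Hilbert, Mumford) $\operatorname{cap}(\mathsf T)>0$ if and only if some homogeneous $G$-invariant polynomial of positive degree is nonzero at $\mathsf T$.
2. (Kempf, Ness) If the Gram matrices of the slices of $\mathsf T$ in all three directions are multiples of the identity, then $\operatorname{cap}(\mathsf T)=\|\mathsf T\|^2$.
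3. The homogeneous invariants of degree $r$ are spanned by invariants obtained by contracting $\mathsf T^{\otimes r}$ with products of determinant tensors. These products have entries in $\{0,\pm1\}$.

Let $\omega$ be a primitive $n$-th root of unity. The tuple of matrices $\operatorname{diag}(1,\omega^j,\dots,\omega^{(n-1)j})$, for $j=1,\dots,d$, satisfies the hypothesis of fact 2. By fact 1, some invariant is nonzero at this complex symmetric tuple. Its restriction to real symmetric tuples is therefore a nonzero polynomial, so positive capacity is generic. Positivity of the capacity does not depend on the choice of basis of $\mathcal K$.

Let $\mathsf T$ be integral with positive capacity. Some invariant $F$ from fact 3, of degree $r\ge1$, takes a nonzero integer value at $\mathsf T$. Bounding $F$ by the $r$-th power of the entrywise $\ell_1$ norm gives

$$1\le|F(g\cdot\mathsf T)|\le(dn^2)^{r/2}\|g\cdot\mathsf T\|^r\quad\text{for all }g\in G.$$

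Thus $\operatorname{cap}(\mathsf T)\ge1/(dn^2)$.

The function $f$ is invariant under scaling, so we may assume $\det\mathbf Z=1$. Put $\boldsymbol\Gamma=\boldsymbol\Gamma(\mathbf Z)$ and $g=((\det\boldsymbol\Gamma)^{1/(2d)}\boldsymbol\Gamma^{-1/2},\mathbf Z^{1/2},\mathbf Z^{1/2})\in G$. Then $\|g\cdot\mathsf T\|^2=d(\det\boldsymbol\Gamma)^{1/d}$, and hence $\det\boldsymbol\Gamma\ge(dn)^{-2d}$. $\square$

**Algorithm 1** (a universal objective).

1. Compute an integer basis of $\mathcal K$. Set $\mathbf Z=\mathbf I$, $\alpha=\gamma/4$ and $\theta=\gamma^2/(16n)$.
2. If $\mathbf B(\mathbf Z)\preceq\lambda\mathbf Z^{-1}$, return $\mathbf N=\mathbf Z$.
3. Find a rational $\mathbf w$ with $\mathbf w^T\mathbf B(\mathbf Z)\mathbf w>\lambda\,\mathbf w^T\mathbf Z^{-1}\mathbf w$. Set $\mathbf Z'=\mathbf Z-\alpha\,\mathbf w\mathbf w^T/(\mathbf w^T\mathbf Z^{-1}\mathbf w)$.
4. Round $(1+\theta/2)\mathbf Z'$ to a symmetric dyadic matrix $\mathbf Z''$ with $\mathbf Z'\preceq\mathbf Z''\preceq(1+\theta)\mathbf Z'$. Set $\mathbf Z=\mathbf Z''$ and go to step 2.

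*Proof of Theorem 3.* Take a rational class whose kernel lies in the set of Lemma 6. By Lemma 5, any output of Algorithm 1 has the required recovery region. We bound the running time.

In step 3, let $\mathbf v$ be the unit vector in the direction of $\mathbf Z^{-1/2}\mathbf w$, and put $\mathbf W=\mathbf I-\alpha\mathbf v\mathbf v^T$. Then $\mathbf Z'=\mathbf Z^{1/2}\mathbf W\mathbf Z^{1/2}$. With $\mathbf A_i$ as in (10), the number $\beta=\sum_i\|\mathbf A_i\mathbf v\|^2$ exceeds $\lambda$.

The ratio $\det\boldsymbol\Gamma(\mathbf Z')/\det\boldsymbol\Gamma(\mathbf Z)$ is the determinant of the positive definite matrix $[\operatorname{tr}(\mathbf A_i\mathbf W\mathbf A_j\mathbf W)]_{i,j}$. The trace of this matrix is

$$d-2\alpha\beta+\alpha^2\sum_i(\mathbf v^T\mathbf A_i\mathbf v)^2\le d-(2\alpha-\alpha^2)\beta .$$

Apply $\log x\le x-1$ to its eigenvalues, and use $-\log(1-\alpha)\le\alpha+\alpha^2$. We obtain

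$$
\begin{aligned}
f(\mathbf Z')-f(\mathbf Z)&\le\frac dn\Big(-(2\alpha-\alpha^2)(1+\gamma)+2\alpha+2\alpha^2\Big)\\
&\le\frac dn(-2\alpha\gamma+4\alpha^2)=-\frac{d\gamma^2}{4n}.
\end{aligned}
$$

For symmetric $\mathbf K$, the function $\operatorname{tr}(\mathbf K\mathbf Z\mathbf K\mathbf Z)$ is monotone in $\mathbf Z\succeq0$. Hence $\boldsymbol\Gamma(\mathbf Z'')\preceq(1+\theta)^2\boldsymbol\Gamma(\mathbf Z')$. Since also $\det\mathbf Z''\ge\det\mathbf Z'$, step 4 raises $f$ by at most $2d\theta=d\gamma^2/(8n)$.

Each iteration therefore lowers $f$ by at least $d\gamma^2/(8n)$. The initial value $f(\mathbf I)$ is bounded by a polynomial in the input length, so Lemma 6 gives a polynomial bound on the number of iterations.

In iteration $j$, the eigenvalues of $\mathbf Z'$ lie in $[2^{-j},2^j]$. Thus $\mathcal O(j+\log n)$ bits per entry suffice in step 4. The basis in step 1, the test in step 2 and the vector in step 3 are obtained in polynomial time by exact Gaussian elimination. This proves part 1.

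For part 2, let $\mathbf X^*$ solve (1), and compute a rational symmetric solution $\mathbf X_0$ of the linear equations. By (11), $\mathbf X^*$ minimizes $\varphi$ on $\mathbf X_0+\mathcal K$. Every matrix $\mathbf X$ satisfies

$$\sigma_n(\mathbf Z)\|\mathbf X\|_F\le\varphi(\mathbf X)\le\sqrt n\,\sigma_1(\mathbf Z)\|\mathbf X\|_F .$$

Consider the convex function $\mathbf x\mapsto\varphi(\mathbf X_0+\sum_ix_i\mathbf K_i)$. By these bounds and $\varphi(\mathbf X^*)\le\varphi(\mathbf X_0)$, its Lipschitz constant and the norm of its minimizer have computable upper bounds of polynomial bit length. It can be evaluated to any required number of bits in polynomial time.

The ellipsoid method minimizes such a function over a ball, to additive error $\varepsilon'$, in time polynomial in the input length and $\log(1/\varepsilon')$ (Grötschel, Lovász, and Schrijver, 1988, Section 4.3). Take $\varepsilon'=\gamma\,2^{-J}\varepsilon$, where $J$ is the number of iterations performed, so that $\sigma_n(\mathbf Z)\ge2^{-J}$. By (11), the resulting matrix $\mathbf X$ satisfies $\varphi(\mathbf X-\mathbf X^*)\le2^{-J}\varepsilon$. Hence $\|\mathbf X-\mathbf X^*\|_F\le\varepsilon$. $\square$

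## Conclusion

In the range (3), we have found the best bound in terms of $(n,k,m)$ on the number of fixed SDP relaxations for a generic class. It passes from one to two to infinity at three consecutive values of $m$, and the last change occurs at $m=\frac{n(n+1)}2-\lceil n/k\rceil$. Above this value, a rank condition on the kernel is sufficient and conditioning plays no role. At this value and below, every generic bound must depend on the class. The following questions remain open:

- Can a universal objective be computed in polynomial time throughout the range $(d+1)k<n$?
- How large can the radius in (5) be made, as a function of $n$, $k$ and $L$?
- Where does the transition lie if each objective may depend affinely on $\mathbf y$?
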